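\documentclass{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\begin{document}
\title{A Simple Proof that Min-plus Convolution Preserves the Super-additivity of Service Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service of time-variant systems in series is the min-plus convolution of their bivariate service processes. Becker and Fidler showed that, for functions that vanish on empty intervals, the convolution preserves super-additivity, and that it preserves additivity if the functions are univariate. This paper gives a simpler proof of both statements. The convolution is written as a pointwise infimum of functions that switch from the first system to the second at a fixed time. These functions inherit super-additivity directly, so that the result for the convolution and its counterpart for the minimum follow from the same one-line inequality. The proof holds in discrete and in continuous time, needs no regularity assumptions, and also covers non-negative functions with infinite values. For min-plus linear systems with finite service, the characterization of the minimal probe is obtained from a single identity for the estimation error.
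\end{abstract}

\section{Introduction}
\label{sec:introduction}
A mobile that wakes from sleep receives no service at first and reaches its full rate only later. The amount of data that it can send in an interval therefore depends on where the interval lies as well as on its length. The network calculus describes such systems by bivariate service processes and composes them by min-plus convolution~\cite{chang:book,chang:dynamic}. The model has been applied to cellular sleep scheduling~\cite{becker:sleep} and, recently, to time-aware shaping in satellite networks~\cite{sun:leo}.

To measure a service process, one may send a large burst and record the increments of the departures. This recovers the service if it is additive over adjacent intervals. Becker and Fidler~\cite{becker:itc,becker:sleep} showed that a tandem of additive systems need not be additive, but is always super-additive. The error of the burst measurement hence has a known sign. Their two-phase method of minimal probing complements this upper estimate with a lower one.

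The formal results of~\cite{becker:sleep} are stated as three lemmas. We regard the first, on the super-additivity of the convolution, as the main theorem, as it carries the conclusion about networks and has the longest proof. The second concerns the minimum of two functions, and the third characterizes the minimal probe. The proof of the main theorem, which goes back to~\cite{becker:itc}, estimates a double infimum in two different ways and combines the results. We know of no other published proof.

In this work, we show that the convolution is itself a pointwise infimum of super-additive functions. The super-additivity of the convolution thereby reduces to that of an infimum, which takes one line. The representation is in the spirit of Kalai and Zemel~\cite{kalai:flow}, who use network cuts to write a flow game as a minimum of additive games. We prove all three lemmas of~\cite{becker:sleep} at full strength and without invoking any external result. The statements are due to Becker and Fidler, and our contribution is the proof. Their envelope constructions and measurements are not revisited.

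Sec.~\ref{sec:model} fixes the notation. Sec.~\ref{sec:superadditivity} proves the main theorem and compares the proof with the earlier one. Sec.~\ref{sec:probing} treats minimal probing, and Sec.~\ref{sec:conclusion} concludes. Further sources are credited where their ideas are used.

\section{Service Models}
\label{sec:model}
Time ranges over either the non-negative integers or the non-negative reals, and intervals are understood accordingly. We write $x \wedge y = \min\{x,y\}$ and $x \vee y = \max\{x,y\}$.

A bivariate function $f(s,t)$ is defined for $0 \le s \le t$. It is \emph{super-additive} if
\begin{equation}
f(s,u) \ge f(s,t) + f(t,u) \quad \text{whenever } s \le t \le u.
\label{eq:superadditive}
\end{equation}
It is \emph{sub-additive} if the reverse inequality holds, and \emph{additive} if both do. It is \emph{univariate} if it depends on $t-s$ only, in which case we write $f(t-s)$. The min-plus convolution is
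\begin{equation}
f \otimes g(s,t) = \inf_{\tau \in [s,t]} \{ f(s,\tau) + g(\tau,t) \}.
\label{eq:convolution}
\end{equation}

A \emph{service process} is a non-negative bivariate function $S$ with $S(t,t)=0$. Systems $S^1,\dots,S^n$ in series have the service process $S^{net} = S^1 \otimes \dots \otimes S^n$~\cite{chang:book}. If the service is random, statements about it refer to individual sample paths unless a probability is given.

\section{Super-additivity of $\inf$ and $\otimes$}
\label{sec:superadditivity}
We first consider the infimum (Sec.~\ref{sec:inf}) and then reduce the convolution to it (Sec.~\ref{sec:conv}). In this section, either all functions take values in $[-\infty,\infty)$ or all take values in $[0,\infty]$, so that every sum is defined. In particular, arbitrary real-valued functions are allowed, and infima need not be attained.

\subsection{Pointwise Infimum}
\label{sec:inf}
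\begin{lem}[Super-additivity of $\inf$]
\label{lem:inf}
The pointwise infimum $h$ of a non-empty family of super-additive functions $k_j$ is super-additive.
\end{lem}
\begin{proof}
For $s \le t \le u$ and every $j$,
\begin{equation*}
k_j(s,u) \ge k_j(s,t) + k_j(t,u) \ge h(s,t) + h(t,u).
\end{equation*}
Take the infimum over $j$.
\end{proof}
This is a standard fact. For a family of two functions it is~\cite[Lem.~2]{becker:sleep}.

\subsection{Convolution}
\label{sec:conv}
Lem.~\ref{lem:inf} does not apply to Eq.~\eqref{eq:convolution} as written, because the range of $\tau$ depends on $(s,t)$. We remove this dependence by reading $\tau$ as a switching time: service is counted by $f$ before $\tau$ and by $g$ after $\tau$. This makes sense wherever $\tau$ lies.

\begin{thm}[{Super-additivity of $\otimes$, \cite[Lem.~1]{becker:sleep}}]
\label{thm:conv}
Let $f$ and $g$ be bivariate functions with $f(t,t)=g(t,t)=0$ for all $t \ge 0$, and let $h = f \otimes g$.
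\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $h$ is super-additive whenever $f$ and $g$ are.
\item $h$ is additive whenever $f$ and $g$ are additive and univariate.
\end{enumerate}
\end{thm}
\begin{proof}
i) For every $\tau \ge 0$ define
\begin{equation}
k_\tau(s,t) = f(s \wedge \tau,\, t \wedge \tau) + g(s \vee \tau,\, t \vee \tau).
\label{eq:switch}
\end{equation}
The maps $x \mapsto x \wedge \tau$ and $x \mapsto x \vee \tau$ preserve the order $s \le t \le u$. Hence both summands satisfy Eq.~\eqref{eq:superadditive}, and so does $k_\tau$.

For $\tau \in [s,t]$ we have $k_\tau(s,t) = f(s,\tau)+g(\tau,t)$. The remaining $\tau$ only repeat the values at the two endpoints, since $k_\tau(s,t) = g(s,t)$ for all $\tau \le s$ and $k_\tau(s,t) = f(s,t)$ for all $\tau \ge t$. Thus
\begin{equation}
h = \inf_{\tau \ge 0} k_\tau ,
\label{eq:representation}
\end{equation}
which is super-additive by Lem.~\ref{lem:inf}.

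ii) Here $h$ is univariate, with $h(x) = \inf_{a+b=x}\{f(a)+g(b)\}$ for $a,b \ge 0$. For any splittings $x=a+b$ and $y=a'+b'$,
\begin{align*}
h(x+y) &\le f(a+a') + g(b+b') \\
&= \bigl(f(a)+g(b)\bigr) + \bigl(f(a')+g(b')\bigr).
\end{align*}
Hence $h(x+y) \le h(x)+h(y)$, and i) gives the reverse inequality.
\end{proof}

The inequality in ii) is the classical argument that univariate convolution preserves sub-additivity~\cite{leboudec:book}. Since $h(t,t)=0$, and $h$ is univariate in case ii), both parts extend to $n$ systems in series by induction.

The word univariate cannot be dropped from ii). Let $f(s,t) = (t \wedge 1) - (s \wedge 1)$ be a unit-rate link that falls asleep at time $1$, and let $g(s,t) = (t \vee 1) - (s \vee 1)$ be one that wakes up at time $1$. Both are additive, and $h(0,1)=h(1,2)=0$. However, $f(0,\tau)+g(\tau,2) = 2-|\tau-1|$, so that $h(0,2)=1$. The function $\min\{f,g\}$ takes the same three values and is not additive either.

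\subsection{Comparison with the Earlier Proof}
\label{sec:comparison}
The proof of i) in~\cite{becker:itc,becker:sleep} is elementary as well, but it is a computation of several steps. It expands $h(s,t)+h(t,u)$ into a double infimum of four terms and applies the super-additivity of $f$ across three intervals. This introduces the correction term $\inf_{\tau \in [s,t]} \{g(\tau,t)-f(\tau,t)\}$, which is separated and bounded. The steps are repeated for $g$, and the two bounds are merged. The minimum is then treated by an independent calculation.

With Eq.~\eqref{eq:representation}, the double infimum, the correction term, and the second pass are not needed. The only estimate left is the line in Lem.~\ref{lem:inf}, and it serves both operators. Moreover, nothing is subtracted. The proof therefore applies unchanged to a pure delay $T$, whose service is $0$ for $t-s \le T$ and $\infty$ otherwise. For two such systems the correction term can involve $\infty-\infty$.

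The representation also shows where additivity is lost. If $f$ and $g$ are additive, so is every $k_\tau$. A gap in Eq.~\eqref{eq:superadditive} arises only because two adjacent intervals may each use their own switching time, whereas their union has to use a single one.

\section{Minimal Probing}
\label{sec:probing}
We now consider a min-plus linear system with a finite service process $S$, as in~\cite{liebeherr:availbw,luebben:availbw,becker:sleep}. A probe is a cumulative arrival function $A$ with $A(0)=0$. It produces the departures
\begin{equation}
D(t) = \inf_{\tau \in [0,t]} \{A(\tau) + S(\tau,t)\}
\label{eq:linear}
\end{equation}
and the backlog $B(t) = A(t)-D(t)$. The burst, which is infinite at all positive times, has the response $S(0,t)$. All other probes below are finite.

\subsection{Estimation Error and Minimal Probe}
Fix $t>0$ and let $F(\tau) = A(\tau)+S(\tau,t)$ for $\tau \in [0,t]$, so that $D(t) = \inf F$. The estimate of $S(\tau,t)$ used in~\cite{becker:sleep} is $D(t)-A(\tau)$. Its error is
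\begin{equation}
S(\tau,t) - \bigl(D(t)-A(\tau)\bigr) = F(\tau) - \inf F \ge 0.
\label{eq:error}
\end{equation}

\begin{lem}[{Minimal Probe, \cite[Lem.~3]{becker:sleep}}]
\label{lem:probe}
Consider a system that satisfies Eq.~\eqref{eq:linear} with finite $S$, and fix $t>0$. Then $D(t)-A(\tau) = S(\tau,t)$ for all $\tau \in [0,t]$ if and only if
\begin{equation}
A(\tau) = S(0,t)-S(\tau,t) \quad \text{for all } \tau \in [0,t].
\label{eq:probe}
\end{equation}
\end{lem}
\begin{proof}
By Eq.~\eqref{eq:error}, the error vanishes everywhere if and only if $F$ is constant. As $F(0)=S(0,t)$, this is Eq.~\eqref{eq:probe}.
\end{proof}

This single equivalence replaces the substitution used for sufficiency and the perturbation argument used for necessity in~\cite{becker:sleep}. If $S$ is super-additive, then $S(\sigma,t) \ge S(\sigma,\tau)+S(\tau,t) \ge S(\tau,t)$ for $\sigma \le \tau \le t$. The function in Eq.~\eqref{eq:probe} is then non-decreasing and can actually be sent. By Th.~\ref{thm:conv}, this holds for every tandem of super-additive systems.

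\subsection{Accuracy of the Estimates}
For completeness, we recover the accuracy statements of~\cite{becker:sleep}. The reasoning is essentially theirs, expressed in terms of $F$. The deviation from additivity is
\begin{equation*}
\Delta(0,t) = S(0,t) - \inf_{\tau \in [0,t]} \{S(0,\tau)+S(\tau,t)\}.
\end{equation*}

\subsubsection{Deterministic Service}
The two-phase method measures the burst response and sends it again as the probe $A(\tau)=S(0,\tau)$. If $S$ is super-additive, then $D(t) \le F(\tau) \le S(0,t) = A(t)$. Subtracting $A(\tau)$ gives
\begin{equation*}
D(t)-A(\tau) \le S(\tau,t) \le A(t)-A(\tau).
\end{equation*}
The two estimates differ by the observable backlog $B(t) = S(0,t)-\inf F = \Delta(0,t)$, which is zero for additive $S$.

\subsubsection{Random Service}
Let $\varepsilon \in (0,1)$, and let $\Psi_t$ be a set of sample paths of probability at least $1-\varepsilon$. The burst responses $S_\psi(0,\cdot)$, being cumulative departures, are taken to be non-decreasing. The first phase yields
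\begin{equation}
\mathcal{S}_{br}^{\varepsilon}(\tau,t) = \inf_{\psi \in \Psi_t} \{S_\psi(0,t)-S_\psi(0,\tau)\},
\label{eq:burst}
\end{equation}
and the second phase sends $A(\tau) = \mathcal{S}_{br}^{\varepsilon}(0,t)-\mathcal{S}_{br}^{\varepsilon}(\tau,t)$. We assume that the resulting backlog is measurable, which is automatic in discrete time. Its quantile $B^{\varepsilon}(t) = \inf\{b \ge 0 : \mathsf{P}[B(t) \le b] \ge 1-\varepsilon\}$ satisfies
\begin{multline}
\mathsf{P}\bigl[S(\tau,t) \ge \mathcal{S}_{br}^{\varepsilon}(\tau,t) - B^{\varepsilon}(t),\ \forall \tau \in [0,t]\bigr] \\ \ge 1-\varepsilon,
\label{eq:guarantee}
\end{multline}
and the backlog of every sample path $\omega \in \Psi_t$ obeys
\begin{equation}
0 \le B_\omega(t) \le \Delta_\omega(0,t).
\label{eq:accuracy}
\end{equation}
Both relations are derived in the appendix. If all sample paths are additive, or merely sub-additive, then $\Delta_\omega(0,t)=0$. In this case $B^{\varepsilon}(t)=0$, and the second phase confirms the estimate of the first.

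\section{Conclusions}
\label{sec:conclusion}
We represented the min-plus convolution of two functions that vanish on empty intervals as a pointwise infimum over switching times. The super-additivity results of Becker and Fidler for the convolution and for the minimum thereby became instances of one elementary inequality. Their characterization of the minimal probe reduced to the fact that a function equals its infimum everywhere exactly if it is constant.

\section*{Appendix}
\subsubsection*{Derivation of Eqs.~\eqref{eq:guarantee} and~\eqref{eq:accuracy}}
Since $\mathcal{S}_{br}^{\varepsilon}(t,t)=0$, the probe satisfies $A(t)-A(\tau) = \mathcal{S}_{br}^{\varepsilon}(\tau,t)$. By Eq.~\eqref{eq:linear}, every sample path $\omega$ has
\begin{equation}
B_\omega(t) = \sup_{\tau \in [0,t]} \{\mathcal{S}_{br}^{\varepsilon}(\tau,t) - S_\omega(\tau,t)\}.
\label{eq:backlog}
\end{equation}
The event in Eq.~\eqref{eq:guarantee} is therefore $\{B(t) \le B^{\varepsilon}(t)\}$. It has probability at least $1-\varepsilon$ because distribution functions are right-continuous. Choosing $\tau=t$ in Eq.~\eqref{eq:backlog} shows $B_\omega(t) \ge 0$. For $\omega \in \Psi_t$, choosing $\psi=\omega$ in Eq.~\eqref{eq:burst} gives
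\begin{align*}
B_\omega(t) &\le \sup_{\tau \in [0,t]} \{S_\omega(0,t)-S_\omega(0,\tau)-S_\omega(\tau,t)\} \\
&= \Delta_\omega(0,t).
\end{align*}

\end{document}
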